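# Amplifying the Residual: The Price of Non-Expansive Training under Bregman Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wild refitting evaluates a black-box predictor under the hypothesis that its training procedure is non-expansive. We determine what this hypothesis costs in fixed design with Gaussian noise. For squared loss, let $1/L+1/\rho=1$ with $L>1$. Given *any* training procedure, one $L$-Lipschitz penalized empirical risk minimizer (ERM) has, at *every* regression function, no more excess risk at noise level $\sigma$ than that procedure has at level $\rho\sigma$. The factor $\rho$ cannot be lowered. At equal noise levels, the worst-case price over star-shaped classes has order $\log\rho$ for $\rho\ge2$. At the endpoint $L=1$, every non-expansive procedure is matched at every regression function, up to a universal constant, by least squares with a convex penalty. An entropic transport problem determines the best attainable risk up to constants. The upper bounds extend to Bregman losses, with constants depending on the condition number.

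## 1 Introduction

Many predictors come from training procedures that can be run but not analyzed. Wild refitting (Wainwright, 2025; Hu and Simchi-Levi, 2025a) evaluates them by retraining on perturbed responses. Its bounds involve the distance between the fitted predictor and the one that noiseless responses would have produced. Both papers control this distance by assuming that training is *non-expansive*.

Least squares over a closed convex set has this property. Least squares over a closed nonconvex set is not even continuous in the responses. Since the method is intended for neural networks and other nonconvex models, its scope depends on the following question.

> *How much accuracy must a learner give up in order to be non-expansive?*

**Our Contribution.** We compare entire risk functions, with no assumption on a model class and no dependence on the sample size. For squared loss and Gaussian noise there are three answers.

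1. **A Lipschitz constant $L>1$ costs exactly a noise factor $\rho=L/(L-1)$.** Every procedure run at noise $\rho\sigma$ is dominated, with constant one, by an $L$-Lipschitz penalized ERM run at noise $\sigma$ (Theorem 3). With a smaller noise factor, no finite constant suffices (Theorem 5).
2. **At equal noise levels, the price is logarithmic.** For $\rho\ge2$, the minimax risk of a star-shaped class grows by a factor $O(\log\rho)$, and this order is attained (Corollary 6).
3. **At $L=1$, black boxes gain at most a constant over convex regularization.** Every 1-Lipschitz procedure is matched everywhere, up to a factor 336, by least squares with one convex penalty (Theorem 7).

Theorems 4 and 7 also cover smooth, strongly convex Bregman potentials. If the given procedure is itself an ERM, over any class, we construct its replacement by black-box refits. That guarantee holds for every realization of arbitrary noise (Theorem 1).

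**Paper Structure.** Section 3 sets up the model, and Section 4 gives the refitting construction. Section 5 treats arbitrary procedures and states the lower bounds. Section 6 treats the endpoint. Proofs are in the appendices.

**Notations.** Norms are Euclidean, scalar functions act on vectors coordinatewise, and $\xi\sim N(0,I_n)$. For a convex function $g$, we write $g^*$ for its conjugate, $\partial g$ for its subdifferential and $D_g$ for its Bregman divergence. The symbol $f^*$ is reserved for the regression function. The quadratic Wasserstein distance is $W_2$.

## 2 Related Works

*Wild refitting* was introduced by Wainwright (2025) and carried to Bregman losses by Hu and Simchi-Levi (2025a). Hu and Simchi-Levi (2025b) avoid non-expansiveness for well-specified convex classes, and Hu and Simchi-Levi (2026) study random design. These papers evaluate a given procedure. We ask which risk functions are compatible with the stability hypothesis.

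*Complete class theorems* show that admissible estimators of a Gaussian mean are generalized Bayes (Brown, 1971). Posterior means are penalized least squares estimators (Gribonval, 2011), but they have no uniform Lipschitz bound. Limits of convex penalties are studied by Bellec (2018), Celentano and Montanari (2022), and Tan, Yang and Rush (2026). Traonmilin, Gribonval and Vaiter (2021) compare convex regularizers with one another. We compare them with all non-expansive maps.

*Non-expansive denoisers* are used in imaging to make iterative reconstruction converge (Ryu et al., 2019; Pesquet et al., 2021). Practical denoisers generally are not gradients (Reehorst and Schniter, 2019), and weakly convex penalties have been found to outperform convex ones (Goujon, Neumayer and Unser, 2024). Our results quantify the statistical value of both kinds of extra freedom.

*Aggregation* supplies the closest earlier construction. For squared loss and a finite class, the estimator in Section 4 is the Q-aggregate of Dai, Rigollet and Zhang (2012), and Algorithm 1 is a version of their greedy scheme. For squared loss it is also a rescaled Yosida regularization. Bounding risk by mutual information follows Yang and Barron (1999), and testing Lipschitz maps on reversible pairs follows Ball (1992). To our knowledge, the three results listed above are new.

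## 3 Non-Expansive Training with Bregman Loss

We identify a predictor with its vector of values at the $n$ design points. The responses are $y=f^*+w$, and a training procedure is a measurable map $\mathcal A:\mathbb R^n\to\mathbb R^n$.

**Assumption 1.** The potential $\phi:\mathbb R\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth. We put $\kappa=\beta/\alpha$.

Let $\Phi(f)=\sum_i\phi(f_i)$ and $D=D_\Phi$. We omit the customary factor $1/n$. Squared loss means $\phi(u)=u^2/2$. In the derivative coordinate $\eta=\phi'(f)$,
$$D(y,f)=\Phi(y)+\Phi^*(\eta)-\langle y,\eta\rangle .$$
The excess risk of $f$ is $D(f^*,f)$, and its optimism is
$$\mathrm{Opt}(f)=\langle w,\phi'(f)-\phi'(f^*)\rangle .$$
Fix $\sigma>0$. The expected excess risk under Gaussian noise of level $t\sigma$ is
$$\mathcal E_t(\mathcal A;f^*)=\mathbb E\,D\big(f^*,\mathcal A(f^*+t\sigma\xi)\big).$$
Throughout, $\rho\in(1,\infty]$ and $L\in[1,\infty)$ satisfy $1/L+1/\rho=1$.

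**Definition 1.** A procedure is *$\rho$-non-expansive* if, for all $y,y'$, its outputs $f=\mathcal A(y)$ and $f'=\mathcal A(y')$ satisfy
$$\tfrac1L\langle \phi'(f)-\phi'(f'),f-f'\rangle\le\langle \phi'(f)-\phi'(f'),y-y'\rangle .\tag{1}$$

The inner product on the left equals $D(f,f')+D(f',f)\ge(1+1/\kappa)D(f,f')$. So for $\rho\ge1+\kappa$, the right side of (1) is at least $D(f,f')$. This is the $\phi$-non-expansiveness of Hu and Simchi-Levi (2025a), with the sign of the noise oriented as in Wainwright (2025).

For squared loss, their condition is $\rho=2$, Wainwright's firm non-expansiveness is $\rho=\infty$, and (1) implies that $\mathcal A$ is $L$-Lipschitz. Those papers impose the condition around $f^*$. We impose it everywhere, since $f^*$ is unknown and unrestricted.

**Definition 2.** A *$\rho$-regular ERM* minimizes $D(y,f)+\mathcal R(f)$, where
$$\mathcal R(f)=G(\eta)-\Phi^*(\eta)/\rho$$
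and $G$ is closed, proper and convex.

Thus $\rho=\infty$ means a convex penalty on $\eta$. Up to a constant, the objective is $\Phi^*(\eta)/L-\langle y,\eta\rangle+G(\eta)$, which is strongly convex. Its unique minimizer is characterized by
$$y-\hat f/L\in\partial G(\hat\eta).\tag{2}$$
Monotonicity of $\partial G$ gives (1). Hence **every $\rho$-regular ERM is $\rho$-non-expansive**.

## 4 Amplified Refitting: Averaging the Derivatives

Let $\mathcal A$ be a penalized ERM with an arbitrary class $\mathcal F$ and penalty $\mathcal R$, whose minimum is attained for every response vector. The function
$$\Psi(u)=\max_{f\in\mathcal F}\{\langle u,\eta\rangle-\Phi^*(\eta)-\mathcal R(f)\}$$
is finite and convex, and
$$\phi'(\mathcal A(u))\in\partial\Psi(u)\quad\text{for all }u.\tag{3}$$

For $\rho<\infty$, the *amplified refit* $\hat f$ is the $\rho$-regular ERM with $G=\Psi^*/\rho$. By (2),
$$\phi'(\hat f)\in\partial\Psi\big(\hat f+\rho(y-\hat f)\big).\tag{4}$$
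In words, multiplying the residuals of $\hat f$ by $\rho$ and retraining returns $\hat f$, up to averaging over ties. The predictor $\hat f$ need not belong to $\mathcal F$.

**Theorem 1.** *Suppose (3) holds for a finite convex $\Psi$. Let $1<\rho\le t<\infty$ and $\lambda=(t-\rho)/(\rho-1)$. For all $f^*,w\in\mathbb R^n$, the amplified refit $\hat f$ on $y=f^*+w$ and the predictor $\tilde f=\mathcal A(f^*+tw)$ satisfy*
$$D(f^*,\hat f)+\lambda\,\mathrm{Opt}(\hat f)\le D(f^*,\tilde f)+\lambda\,\mathrm{Opt}(\tilde f).$$
*In particular, $D(f^*,\hat f)\le D\big(f^*,\mathcal A(f^*+\rho w)\big)$.*

Computing $\hat f$ requires only calls to $\mathcal A$.

> **Algorithm 1: Amplified Refitting with Bregman Loss**
>
> Set $f_0=\mathcal A(y)$. For $k=0,\dots,K-1$:
> 1. Form the responses $y^\diamond_k=f_k+\rho(y-f_k)$.
> 2. Refit and set $\zeta_k=\phi'(\mathcal A(y_k^\diamond))$.
> 3. Define $f_{k+1}$ by $\phi'(f_{k+1})=\frac{k}{k+2}\phi'(f_k)+\frac2{k+2}\zeta_k$.
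>
> Output $f_K$.

**Proposition 2.** *If the range of $\phi'\circ\mathcal A$ has diameter at most $\Delta$, then for $K\ge1$,*
$$D(\hat f,f_K)\le \frac{2\Delta^2}{\alpha(K+2)}.$$

## 5 Matching an Arbitrary Procedure in the Fixed Design

From now on the noise is Gaussian. The benchmark procedures in this section may be discontinuous or randomized, and need not minimize anything.

**Theorem 3.** *Consider squared loss and $1<\rho<\infty$. For every procedure $\mathcal A$ there is a $\rho$-regular ERM $\mathcal B$ such that*
$$\mathcal E_1(\mathcal B;f^*)\le\mathcal E_\rho(\mathcal A;f^*)\qquad\text{for every }f^*\in\mathbb R^n.$$
*More generally, for each $t\ge\rho$ and $\lambda=(t-\rho)/(\rho-1)$, there is such a $\mathcal B$ satisfying, with $w=\sigma\xi$,*
$$\mathcal E_1(\mathcal B;f^*)+\lambda\,\mathbb E\,\mathrm{Opt}(\mathcal B(y))\le\Big(1+\frac{2\lambda}t\Big)\mathcal E_t(\mathcal A;f^*)\qquad\text{for every }f^*.$$

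One penalty serves all $f^*$. Therefore $\mathcal B$ inherits every expected-risk guarantee that $\mathcal A$ has at the higher noise level, including adaptive ones.

The second inequality matters for evaluation because wild refitting bounds optimism, which can be much larger than excess risk. For projection onto the unit ball at $f^*=0$ and $\sigma=1$, the two have orders $\sqrt n$ and $1$.

Take $\rho=2$ and $t=4$, and let $f^\dagger=\mathcal B(f^*)$ be the noiseless fit. Then (1) and Theorem 3 give
$$\mathbb E\,D(f^\dagger,\mathcal B(y))\le\mathbb E\,\mathrm{Opt}(\mathcal B(y))\le\mathcal E_4(\mathcal A;f^*),\qquad \mathcal E_1(\mathcal B;f^*)\le2\,\mathcal E_4(\mathcal A;f^*).$$
The risk of the black box thus controls both quantities that wild refitting seeks to bound.

The next result covers Bregman losses and uses several noise scales.

**Theorem 4.** *Let $1<\rho\le\infty$, and let $(\mathcal A_t)_{t\ge1}$ be procedures whose risks $\mathcal E_t(\mathcal A_t;f^*)$ are measurable in $t$. There is a $\rho$-regular ERM $\mathcal B$ such that*
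$$\mathcal E_1(\mathcal B;f^*)\le8\kappa^2L^3\int_1^{\kappa\rho}\mathcal E_t(\mathcal A_t;f^*)\,\frac{dt}{t^3}\qquad\text{for every }f^*.$$

For example, take $\rho=1+\kappa$, and let $\mathcal A_t$ add independent noise up to level $\kappa\rho\sigma$ before calling $\mathcal A$. Every black box then has a $\phi$-non-expansive replacement with risk at most $32\kappa^2\mathcal E_{\kappa(1+\kappa)}(\mathcal A;f^*)$.

The following lower bounds hold for all $L$-Lipschitz maps. Errors are worst-case values of $\mathbb E\|\hat f-f^*\|^2$ over the stated class. A class is *star-shaped* if it contains $sf$ whenever it contains $f$ and $0\le s\le1$.

**Theorem 5.**

*(a) Fix $1\le t<\rho<\infty$. There are classes $\mathcal F_n\subset\mathbb R^n$ on which some procedure has error tending to zero at noise $t\sigma$, while every $L$-Lipschitz procedure has error at least $c\sigma^2\log n$ at noise $\sigma$, for large $n$. Here $c=c(t,\rho)>0$.*

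*(b) For integers $d,J\ge1$, there is a star-shaped class in $\mathbb R^{dJ}$ with minimax error at most $14\sigma^2d$ at noise $\sigma$. If $\rho\ge2^{J+1}+1$, every $L$-Lipschitz procedure has error at least $\sigma^2dJ/30$ on this class at the same noise.*

Write $\mathcal M(\mathcal F)=\inf_{\mathcal A}\sup_{f^*\in\mathcal F}\mathcal E_1(\mathcal A;f^*)$. Let $\mathcal M_\rho(\mathcal F)$ be the same infimum over $\rho$-non-expansive procedures.

**Corollary 6.** *For $2\le\rho<\infty$ and every star-shaped $\mathcal F$,*
$$\mathcal M_\rho(\mathcal F)\le64\kappa^3\log(\kappa\rho)\,\mathcal M(\mathcal F).$$
*For squared loss, the supremum of $\mathcal M_\rho/\mathcal M$ over star-shaped classes in all dimensions lies between $c\log\rho$ and $64\log\rho$, with $c>0$ universal. At $\rho=\infty$ it is infinite.*

This covers sparse models, low-rank tensors, and network classes with a linear output layer that may be scaled down.

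## 6 Replacing a Non-Expansive Procedure by a Convex Penalty

Corollary 6 shows that $L=1$ is a real restriction. Still, non-expansive maps form a much larger family than convex ERMs, since they need not be gradients. Our last theorem shows that this extra freedom is worth at most a constant factor.

Take $\sigma=1$, and let $\pi$ put positive masses $\pi_j$ on finitely many points $\theta_j$. Define
$$q_j(z)=\frac{\exp(\langle z,\theta_j\rangle/4-h_j)}{\sum_k\exp(\langle z,\theta_k\rangle/4-h_k)},$$
with $h$ chosen so that $\mathbb Eq_j(\xi)=\pi_j$ for all $j$. Draw $Z\sim N(0,I)$ and set $\theta=\theta_j$ with probability $q_j(Z)$. This is an entropic optimal transport coupling of the noise law and $\pi$ (Léonard, 2014). Put
$$\Lambda(\pi)=\mathbb E\,W_2^2\big(\mathrm{Law}(Z\mid\theta),N(0,I)\big).$$

**Theorem 7.**

*(a) For squared loss and every 1-Lipschitz procedure $\mathcal A$, there is a least squares estimator $\mathcal B$ with a closed convex penalty such that*
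$$\mathcal E_1(\mathcal B;f^*)\le336\,\mathcal E_1(\mathcal A;f^*)\qquad\text{for every }f^*\in\mathbb R^n.$$

*(b) Under Assumption 1, the same holds for every $\infty$-non-expansive $\mathcal A$, with an $\infty$-regular ERM $\mathcal B$ and constant $1344\kappa^2$.*

*(c) For a nonempty class $\mathcal F\subset\mathbb R^n$, let $\Lambda(\mathcal F)$ be the supremum of $\Lambda(\pi)$ over finitely supported $\pi$ on $\mathcal F$. Then*
$$\tfrac1{16}\Lambda(\mathcal F)\le\inf_{\mathcal A\ 1\text{-Lipschitz}}\ \sup_{f^*\in\mathcal F}\mathbb E\|\mathcal A(f^*+\xi)-f^*\|^2\le21\,\Lambda(\mathcal F).$$

There is no noise inflation or additive remainder here. The result does not follow from Theorem 4, whose integral at $\rho=\infty$ diverges even for ordinary least squares.

The proof derives one inequality from Caffarelli's contraction theorem and uses it twice. Applied to two signals drawn from the same $Z$, it bounds the risk of every non-expansive map from below. Applied to the convex penalty supplied by the coupling, it gives the matching upper bound.

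## 7 Discussion

The two stability hypotheses used in wild refitting have very different costs. For squared loss and Gaussian noise, that of Hu and Simchi-Levi can always be met at the cost of doubling the noise. Firm non-expansiveness, imposed everywhere, confines the learner to the rates of convex regularization. These can be worse than minimax by an unbounded factor.

Three limitations remain. First, the penalties in Theorems 3, 4 and 7 depend on $\sigma$ and come from a minimax argument. Only the conversion in Section 4 is algorithmic, and it assumes exact ERM.

Second, comparison with arbitrary procedures needs some condition on the noise. With noise $\pm a$ for irrational $a$, a discontinuous rule recovers every rational signal exactly, which no continuous rule can do.

Third, we supply the stability hypothesis and control the target quantities of wild refitting, but we do not derive a new confidence bound.

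## A Preliminary Concepts

We take $\sigma=1$ in all proofs. This amounts to replacing $\phi(u)$ by $\phi(\sigma u)/\sigma^2$, which preserves $\alpha$ and $\beta$. We write $\gamma=1/\rho=1-1/L$. The following facts are known.

**Convex analysis** (Bauschke and Combettes, 2017). Let $\mathcal P_L$ be the set of $L$-Lipschitz gradients of convex functions on $\mathbb R^n$. A map $p$ belongs to $\mathcal P_L$ exactly when, for some closed proper convex $g$,
$$u-p(u)/L\in\partial g(p(u))\quad\text{for all }u.\tag{5}$$
Thus $\mathcal P_L$ is the set of $\rho$-regular ERMs for squared loss.

Every monotone relation extends to a maximal one $M$. By Minty's theorem, $(I+M)^{-1}$ is everywhere defined and 1-Lipschitz. The function $\Phi^*$ is $1/\beta$-strongly convex and $1/\alpha$-smooth, and $D(f,f')=D_{\Phi^*}(\phi'(f'),\phi'(f))$. For differentiable $H$,
$$D_H(a,c)=D_H(a,b)+D_H(b,c)+\langle\nabla H(b)-\nabla H(c),a-b\rangle.\tag{6}$$

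**Transport.** Let $\mu,\nu$ have finite second moments, and let $\mu$ have a density.

- A gradient of a convex function pushes $\mu$ to $\nu$ and maximizes the expected inner product over all couplings (Brenier, 1991). If both measures have densities, the two Brenier maps are mutually inverse almost everywhere.
- If $\mu,\nu$ have smooth densities $e^{-U_0},e^{-U_1}$ on $\mathbb R^n$, with $\nabla^2U_0\preceq bI$ and $\nabla^2U_1\succeq aI\succ0$, this map is $\sqrt{b/a}$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023).
- For every $m$, $W_2^2(\nu,N(m,I))\le2\,\mathrm{KL}(\nu\|N(m,I))$ (Talagrand, 1996).

**Information.** For a finitely supported random vector $A$, let $I_A(s)=I(A;\sqrt sA+\xi)$. Let $\mathrm{mmse}_A(s)$ be the Bayes squared error for $A$ from this observation. It is nonincreasing in $s$, and $I_A'=\frac12\mathrm{mmse}_A$ (Guo, Shamai and Verdú, 2005).

If $B$ is a 1-Lipschitz function of $A$, then
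$$I_B(s)\le I_A(s)\tag{7}$$
(Aishwarya and Li, 2025). To see this, observe $A$ and $B$ through independent channels of strengths $a$ and $s-a$. The derivative of the information in $a$ is half the expected posterior variance of $A$ minus half that of $B$, which is nonnegative.

## B Supporting Lemmas

**Lemma 8 (From priors to all signals).** *Fix $\lambda\ge0$ and $B:\mathbb R^n\to[0,\infty]$. With $e=p(\theta+\xi)-\theta$, let*
$$r(p,\theta)=\mathbb E\big[\|e\|^2+2\lambda\langle\xi,e\rangle\big].$$
*Suppose every finitely supported prior $\pi$ admits $p\in\mathcal P_L$ with $\int r(p,\cdot)\,d\pi\le\int B\,d\pi$. Then one $p\in\mathcal P_L$ satisfies $r(p,\theta)\le B(\theta)$ for all $\theta$.*

*Proof.* The set $\mathcal P_L$ is convex and closed under locally uniform convergence. Each $r(\cdot,\theta)$ is convex, and is continuous by dominated convergence. An upper bound on $r(p,\theta)$ bounds $\|p(\theta)\|$. By Arzelà–Ascoli, the sets
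$$K_{\theta,\epsilon}=\{p\in\mathcal P_L:r(p,\theta)\le B(\theta)+\epsilon\},\qquad B(\theta)<\infty,\ \epsilon>0,$$
are therefore compact.

Suppose $\bigcap_{\theta\in T}K_{\theta,\epsilon}$ is empty for a finite $T$. Then the convex, upward closed set
$$\{x\in\mathbb R^T:x\ge r(p,\cdot)-B\text{ for some }p\in\mathcal P_L\}$$
misses $(-\infty,\epsilon)^T$. A separating hyperplane gives a probability vector $\pi$ with $\int(r(p,\cdot)-B)\,d\pi\ge\epsilon$ for all $p$, contrary to the hypothesis. So the compact sets have the finite intersection property and share a point. ∎

**Lemma 9 (Comparison).** *Let $M$ be monotone, $\theta+w-x/L\in M(x)$ and $z\in M(x')$. Then*
$$\|x-\theta\|^2\le\|x'-\theta\|^2+L^2\|w+\gamma\theta-z\|^2.$$

*Proof.* Put $v=w+\gamma\theta-z$. Monotonicity gives
$$2\langle x-x',x-\theta\rangle\le2L\langle x-x',v\rangle\le\|x-x'\|^2+L^2\|v\|^2.$$
The left side equals $\|x-x'\|^2+\|x-\theta\|^2-\|x'-\theta\|^2$. ∎

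**Lemma 10 (Transfer to Bregman loss).** *For each $p\in\mathcal P_L$ there is a $\rho$-regular ERM $\mathcal B$ such that, for all $f^*,w$ and $\theta=\phi'(f^*)/\beta$,*
$$D\big(f^*,\mathcal B(f^*+w)\big)\le\kappa\beta L\,\|p(\theta+w)-\theta\|^2.$$

*Proof.* Take $g$ from (5), and define $\mathcal B$ by the convex function
$$G(\eta)=\beta g(\eta/\beta)+\gamma\big(\Phi^*(\eta)-\|\eta\|^2/(2\beta)\big).$$
The function $H(x)=\Phi^*(\beta x)/\beta-\gamma\|x\|^2/2$ is $1/L$-strongly convex and $\kappa$-smooth. Write $\hat\theta=\hat\eta/\beta$ and $x=p(\theta+w)$. Conditions (2) and (5) become
$$w+\gamma\theta+\nabla H(\theta)-\nabla H(\hat\theta)\in\partial g(\hat\theta),\qquad w+\gamma\theta-(x-\theta)/L\in\partial g(x).$$
Monotonicity and (6) give
$$D_H(x,\hat\theta)+D_H(\hat\theta,\theta)-D_H(x,\theta)\le\tfrac1L\langle\hat\theta-x,x-\theta\rangle\le\tfrac1{2L}\big(\|\hat\theta-x\|^2+\|x-\theta\|^2\big).$$
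Strong convexity and smoothness yield $D_H(\hat\theta,\theta)\le\kappa\|x-\theta\|^2$.

Finally, $D(f^*,\hat f)\ge\beta\|\hat\theta-\theta\|^2/2$, so
$$D_H(\hat\theta,\theta)=\frac{D(f^*,\hat f)}\beta-\frac\gamma2\|\hat\theta-\theta\|^2\ge\frac{D(f^*,\hat f)}{\beta L}.\qquad∎$$

**Lemma 11 (Transport against a monotone map).** *Let $V$ be smooth and convex, with bounded gradient and Hessian. Let $Z$ have density proportional to $e^{-\|z\|^2/2-V(z)}$. Put $W=T(Z)$, where $T$ is the Brenier map from this law to $N(0,I)$. Every Lipschitz monotone $F:\mathbb R^n\to\mathbb R^n$ satisfies*
$$\mathbb E\langle F(W),\nabla V(Z)\rangle\ge\mathbb E\langle F(W),W-Z\rangle.$$

*Proof.* Caffarelli's theorem, applied in both directions, shows that $T$ is Lipschitz and has a 1-Lipschitz inverse. Hence $\nabla T-I$ is symmetric positive semidefinite almost everywhere. Since $T$ is bi-Lipschitz, the chain rule for $F\circ T$ holds almost everywhere. The symmetric part of $\nabla F$ is positive semidefinite, so
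$$\operatorname{div}(F\circ T)=\operatorname{tr}\big(\nabla F(T)\nabla T\big)\ge(\operatorname{div}F)\circ T.$$
Integrating by parts under the laws of $Z$ and $W$ gives
$$\mathbb E\langle F(W),Z+\nabla V(Z)\rangle=\mathbb E\operatorname{div}(F\circ T)(Z)\ge\mathbb E\operatorname{div}F(W)=\mathbb E\langle F(W),W\rangle.\qquad∎$$

## C Proofs in Section 4

### C.1 Proof of Theorem 1

The argument of $\partial\Psi$ in (4) equals $f^*+\rho w-(\rho-1)(\hat f-f^*)$. Also $\tilde\eta=\phi'(\tilde f)\in\partial\Psi(f^*+tw)$. Monotonicity, after division by $\rho-1$, gives
$$\langle\hat\eta-\tilde\eta,\hat f-f^*\rangle+\lambda\langle\hat\eta-\tilde\eta,w\rangle\le0.$$
By (6), the first term is $D(f^*,\hat f)+D(\hat f,\tilde f)-D(f^*,\tilde f)$. The second is $\lambda(\mathrm{Opt}(\hat f)-\mathrm{Opt}(\tilde f))$. Dropping $D(\hat f,\tilde f)\ge0$ proves the claim. ∎

### C.2 Proof of Proposition 2

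This is the conditional gradient argument (Bach, 2015). Let $s(\eta)=(\rho-1)\Phi^*(\eta)-\rho\langle y,\eta\rangle$, so that $\hat\eta$ minimizes $Q=s+\Psi^*$. With $\eta_k=\phi'(f_k)$, we have $y_k^\diamond=-\nabla s(\eta_k)$. By (3), $\zeta_k$ minimizes $\langle\nabla s(\eta_k),\cdot\rangle+\Psi^*$.

Put $a_k=2/(k+2)$, $\delta_k=Q(\eta_k)-Q(\hat\eta)$ and $C=(\rho-1)\Delta^2/\alpha$. Smoothness of $s$, convexity, and comparison of $\zeta_k$ with $\hat\eta$ give
$$\delta_{k+1}\le(1-a_k)\delta_k+a_k^2C/2.$$
By induction, $\delta_K\le2C/(K+2)$. Since $-\nabla s(\hat\eta)\in\partial\Psi^*(\hat\eta)$, we also have $\delta_K\ge D_s(\eta_K,\hat\eta)=(\rho-1)D(\hat f,f_K)$. ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 3

Fix a finitely supported prior $\pi$ for $\theta=f^*$. The posterior mean $m(u)=\mathbb E[\theta\mid\theta+t\xi=u]$ is the gradient of the convex function
$$\Psi(u)=t^2\log\int\exp\Big(\frac{\langle u,\theta\rangle-\|\theta\|^2/2}{t^2}\Big)\,d\pi(\theta).$$
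Let $b=\mathbb E\|m(\theta+t\xi)-\theta\|^2$. The Jacobian of $m$ is $t^{-2}$ times the posterior covariance. Gaussian integration by parts therefore gives
$$\mathbb E\langle\xi,m(\theta+t\xi)-\theta\rangle=b/t.$$

Let $p\in\mathcal P_L$ be the amplified refit of $m$. Theorem 1 and Bayes optimality of $m$ give
$$\int r(p,\cdot)\,d\pi\le\Big(1+\frac{2\lambda}t\Big)b\le2\Big(1+\frac{2\lambda}t\Big)\int\mathcal E_t(\mathcal A;\theta)\,d\pi(\theta).$$
Lemma 8 proves the second assertion. The first is the case $t=\rho$. ∎

### D.2 Proof of Theorem 4

Fix a finitely supported prior $\pi$ for $f^*$, and put $\theta=\phi'(f^*)/\beta$. With independent standard Gaussians $\xi,\xi'$, define
$$Y=\theta+\xi,\qquad U=\gamma Y+\sqrt{1-\gamma^2}\,\xi',\qquad X=\mathbb E[\theta\mid Y].$$
Then $U\mid\theta\sim N(\gamma\theta,I)$ and $X=\mathbb E[\theta\mid Y,U]$. Write $\mathcal I=I_\theta(1)-I_\theta(\gamma^2)$.

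*Step 1: a monotone coupling.* Let $\nabla\psi$ be the Brenier map from the law of $U$ to that of $X$. Draw $Z$, conditionally independently of the other variables given $X$, so that $(Z,X)$ has the law of $(U,\nabla\psi(U))$. Then $Z\in\partial\psi^*(X)$ and $\mathbb E[\theta\mid X,Z]=X$. Optimality of the coupling gives
$$\mathbb E\langle Z,\theta\rangle=\mathbb E\langle Z,X\rangle\ge\mathbb E\langle U,X\rangle=\mathbb E\langle U,\theta\rangle.$$
Since $Z$ and $U$ have the same law, $\mathbb E\|Z-\gamma\theta\|^2\le\mathbb E\|U-\gamma\theta\|^2=n$.

*Step 2: comparison with independent noise.* Let $\mathsf h$ denote differential entropy. The last inequality, the identity $\mathsf h(Z)=\mathsf h(U)$, and data processing give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid\theta)\,\|\,N(\gamma\theta,I)\big)\le\mathsf h(U\mid\theta)-\mathsf h(Z\mid\theta)=I(\theta;Z)-I(\theta;U)\le\mathcal I.$$
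Apply Talagrand's inequality conditionally on $\theta$. We obtain a standard Gaussian $W$, independent of $\theta$, with $\mathbb E\|W+\gamma\theta-Z\|^2\le2\mathcal I$.

*Step 3: the Bayes risk.* Define $p\in\mathcal P_L$ by (5) with $g=\psi^*$. Monotonicity of the mmse gives $\mathbb E\|X-\theta\|^2\le2\mathcal I/(1-\gamma^2)\le2L\mathcal I$. Lemma 9 with $(x',z)=(X,Z)$ now yields
$$\mathbb E\|p(\theta+W)-\theta\|^2\le4L^2\mathcal I.$$

*Step 4: return to the original model.* The vector $\theta$ is a 1-Lipschitz function of $f^*$, and $f^*/\kappa$ is a 1-Lipschitz function of $\theta$. By (7) and the substitution $s=t^{-2}$,
$$\mathcal I\le I_{f^*}(1)-I_{f^*}(\gamma^2/\kappa^2)=\int_1^{\kappa\rho}\mathrm{mmse}_{f^*}(t^{-2})\,\frac{dt}{t^3}.$$
Strong convexity gives $\mathrm{mmse}_{f^*}(t^{-2})\le\frac2\alpha\int\mathcal E_t(\mathcal A_t;f^*)\,d\pi$.

The map $f^*\mapsto\theta$ is a bijection of $\mathbb R^n$. Lemma 8 therefore supplies one $p\in\mathcal P_L$ with
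$$\mathbb E\|p(\theta+\xi)-\theta\|^2\le\frac{8L^2}\alpha\int_1^{\kappa\rho}\mathcal E_t(\mathcal A_t;f^*)\,\frac{dt}{t^3}\qquad\text{for all }f^*.$$
Lemma 10 completes the proof. ∎

### D.3 Proof of Theorem 5

**(a)** Choose $a\in(t,\rho)$ and put $b=\sqrt{2\log n}$. Let $\mathcal F_n=\{ab\,\mathbf e_i:i\le n\}$, where $\mathbf e_i$ are the coordinate vectors.

At noise $t$, select the point corresponding to the largest response. An error requires the signal coordinate to be at most $(a+t)b/2$, or another coordinate to be at least that value. Its probability is at most
$$n^{-(a-t)^2/(4t^2)}+n^{1-(a+t)^2/(4t^2)}.$$
Both exponents are negative and the loss is at most $2a^2b^2$. So the error tends to zero.

Now let $\mathcal B$ be $L$-Lipschitz. Average $\Pi^{-1}\mathcal B(\Pi y)$ over all permutation matrices $\Pi$. This preserves the Lipschitz bound and does not increase the worst-case error, so we may assume that $\mathcal B$ is equivariant. Swapping coordinates $1$ and $j$ then gives
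$$|\mathcal B_1(y)-\mathcal B_j(y)|\le L|y_1-y_j|.$$

Take $y=ab\,\mathbf e_1+\xi$, and let $j\ge2$ maximize $y_j$. The loss is at least $\frac12(ab-L|y_1-y_j|)_+^2$. In probability, $(y_1-y_j)/b\to a-1$. The claim follows because
$$a-L(a-1)=(L-1)(\rho-a)>0.$$

**(b)** Take the product of $d$ copies of the star-shaped set
$$\{(s\epsilon_j2^j)_{j=1}^J:\ 0\le s\le1,\ \epsilon\in\{\pm1\}^J\}.$$
In each block, use $\hat f_j=2^{j-J}|y_J|\operatorname{sign}(y_j)$. Then
$$|\hat f_j-f_j^*|\le2^{j-J}|\xi_J|+2|f_j^*|\,\mathbf 1\{|\xi_j|\ge|f_j^*|\}.$$
For every real $x$, geometric growth gives $\sum_j(f_j^*)^2\mathbf 1\{|x|\ge|f_j^*|\}\le\frac43x^2$. The expected squared error per block is therefore at most $\frac83+\frac{32}3<14$.

For the lower bound, take $s=1$ and independent uniform signs. Fix a coordinate with amplitude $a=2^j$, and condition on all other responses. The estimate of this coordinate is an $L$-Lipschitz scalar function $k$ of its own response. We have $a\ge2$ and $(L-1)a\le1/2$. For $x\in[-2,-1]$,
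$$[a-k(a+x)]+[k(-a-x)+a]\ge2a-2L(a-1)\ge1.$$
The two squared errors thus average to at least $1/4$. A standard Gaussian lies in $[-2,-1]$ with probability above $0.135$, so this coordinate contributes at least $1/30$ to the Bayes risk. Sum over the $dJ$ coordinates. ∎

### D.4 Proof of Corollary 6

Given $\mathcal A$, put $\mathcal A_t(y)=t\mathcal A(y/t)$. Assumption 1 gives
$$\mathcal E_t(\mathcal A_t;f^*)\le\kappa t^2\,\mathcal E_1(\mathcal A;f^*/t).$$
If $f^*\in\mathcal F$, then $f^*/t\in\mathcal F$. Apply Theorem 4 with $L\le2$ and take the infimum over $\mathcal A$.

For the lower bound with $5\le\rho<\infty$, take $J=\lfloor\log_2(\rho-1)\rfloor-1$ in Theorem 5(b). The ratio is at least $J/420$. For $2\le\rho<5$ it is at least one, and for $\rho=\infty$ every $J$ is allowed. ∎

## E Proof of Theorem 7

**The coupling.** Fix a finitely supported prior $\pi$, and let
$$\psi(z)=4\log\sum_j\exp(\langle z,\theta_j\rangle/4-h_j).$$
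The smooth convex function $h\mapsto\frac14\mathbb E\psi(\xi)+\sum_j\pi_jh_j$ is invariant under a common shift of the $h_j$. When $\min_jh_j=0$, it is at least $(\min_j\pi_j)\max_jh_j$. It therefore has a minimizer, at which $\mathbb Eq_j(\xi)=\pi_j$. So the coupling $(Z,\theta)$ of Section 6 exists.

Put $X=\nabla\psi(Z)=\mathbb E[\theta\mid Z]$. Given $\theta=\theta_j$, the law of $Z$ has the form in Lemma 11, with $V_j=-\log q_j$ and
$$\nabla V_j(Z)=(X-\theta_j)/4.$$
Let $T_j$ be its Brenier map to $N(0,I)$, and set $W=T_j(Z)$ when $\theta=\theta_j$. Then $W$ is standard Gaussian and independent of $\theta$.

Write $v=W-Z$ and $\Lambda=\Lambda(\pi)=\mathbb E\|v\|^2$. Since $\mathbb E\|W\|^2=\mathbb E\|Z\|^2$,
$$\mathbb E\langle W,v\rangle=\Lambda/2.$$

**The common inequality.** For a 1-Lipschitz map $\mathcal A$, put
$$y=\theta+W,\qquad e=\mathcal A(y)-\theta,\qquad F=y-\mathcal A(y)=W-e,\qquad R=\mathbb E\|e\|^2.$$
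Thus $R$ is the Bayes squared error of $\mathcal A$. The map $I-\mathcal A$ is Lipschitz and monotone. Applying Lemma 11 conditionally on $\theta$ gives
$$\mathbb E\langle F,X-\theta\rangle\ge4\,\mathbb E\langle F,v\rangle=2\Lambda-4\,\mathbb E\langle e,v\rangle.\tag{8}$$

**Lower bound for every non-expansive map.** Given $Z$, draw an independent copy $\theta'$ of $\theta$, and construct $W',y',F'$ from $(Z,\theta')$. Put $\bar v=\mathbb E[v\mid Z]$ and $\tilde v=v-\bar v$. Monotonicity of $I-\mathcal A$ and conditional independence give
$$0\le\tfrac12\mathbb E\langle F-F',y-y'\rangle=\mathbb E\langle F,y-\mathbb E[y\mid Z]\rangle=\mathbb E\langle F,\theta-X+\tilde v\rangle.$$
Since $F=Z+v-e$ and $\mathbb E[\tilde v\mid Z]=0$, it follows that
$$\mathbb E\langle F,X-\theta\rangle\le\mathbb E\|\tilde v\|^2-\mathbb E\langle e,\tilde v\rangle\le\Lambda-\mathbb E\langle e,\tilde v\rangle.$$
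Combine this with (8). As $\bar v$ and $\tilde v$ are orthogonal in $L^2$,
$$\Lambda\le\mathbb E\langle e,4\bar v+3\tilde v\rangle\le4\sqrt{R\Lambda}.$$
Therefore
$$R\ge\Lambda/16\qquad\text{for every 1-Lipschitz }\mathcal A.\tag{9}$$

**Upper bound for a convex penalty.** Now take $\mathcal A=p\in\mathcal P_1$, defined by (5) with $g=\psi^*$. Then $p(y)=\nabla\psi(F)$. Monotonicity of $\nabla\psi$ gives
$$0\le\langle p(y)-X,F-Z\rangle=\langle e,v-e\rangle-\langle X-\theta,F-Z\rangle.$$
Take expectations, use $\mathbb E\langle X-\theta,Z\rangle=0$, and apply (8):
$$R\le5\,\mathbb E\langle e,v\rangle-2\Lambda\le5\sqrt{R\Lambda}-2\Lambda.$$
Hence
$$R\le\Big(\frac{5+\sqrt{17}}2\Big)^2\Lambda\le21\Lambda\qquad\text{for this }p.\tag{10}$$

**Proof of (a).** By (9) and (10), every finitely supported prior admits $p\in\mathcal P_1$ whose Bayes risk is at most $16\cdot21=336$ times that of $\mathcal A$. Apply Lemma 8 with $\lambda=0$ and $B(\theta)=336\,\mathbb E\|\mathcal A(\theta+\xi)-\theta\|^2$.

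**Proof of (b).** By (1) with $L=1$, the relation
$$\big\{\big(\phi'(\mathcal A(y))/\beta,\ y-\mathcal A(y)\big):y\in\mathbb R^n\big\}$$
is monotone. Extend it to a maximal monotone $M$, and let $\mathcal A_0=(I+M)^{-1}$.

Fix $f^*$ and $w$, and put $\theta=\phi'(f^*)/\beta$ and $\tilde f=\mathcal A(f^*+w)$. Lemma 9, applied with the point of the relation indexed by $f^*+w$, gives
$$\|\mathcal A_0(\theta+w)-\theta\|^2\le\|\phi'(\tilde f)/\beta-\theta\|^2+\|\tilde f-f^*\|^2\le\frac4\alpha D(f^*,\tilde f).$$
The map $\mathcal A_0$ is 1-Lipschitz. Apply part (a) to it, and then Lemma 10. The resulting constant is $\kappa\beta\cdot336\cdot4/\alpha=1344\kappa^2$.

**Proof of (c).** The lower bound follows from (9) by taking the supremum over priors. For the upper bound, use (10) and Lemma 8 with $\lambda=0$, taking $B=21\Lambda(\mathcal F)$ on $\mathcal F$ and $B=\infty$ elsewhere. ∎
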